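# Subtype or stage? Minimax rates for subgroup analysis of disease trajectories with unknown onset

Claude

*Autonomous unpublished manuscript*

## Abstract

Patients enter a study of a progressive disease at unknown stages, so two apparent subgroups may be two parts of one trajectory. We determine how far longitudinal data can resolve this ambiguity. There are $n$ subjects with $m$ regularly spread visits each, where $n\ge m\to\infty$. Each subject follows one of a bounded number of curves, which have slopes bounded away from zero and $r\ge2$ bounded derivatives. The stage densities are unknown, bounded above, and bounded below on the relevant range. The errors are sub-Gaussian and sufficiently weakly dependent, but their law is otherwise unknown.

For well-separated subgroups we obtain the minimax sup-norm rate for the curves. The usual rate for $nm$ pooled observations is attainable if and only if $n=O(m^{r-1/2}\log m)$. For $n\ge m^r$ the minimax rate is $(m\log n)^{-r/2}+m^{-r}$. For $n\ge m^{2r-1+\epsilon}$, this is also the order of the smallest difference at which several subgroups can be told from one curve seen at different stages. When $n$ exceeds a higher power of $m$, separation of this order throughout the score range suffices to count the subgroups and estimate every curve at the minimax rate.

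## 1 Introduction

Alzheimer's disease develops over decades, while a study follows each patient for a few years. Subgroup analysis asks whether the patients follow different courses. Liu et al. (2021) extended the concave fusion method of Ma and Huang (2017) to this problem. Their method uses nonparametric curves and requires neither the number of subgroups nor the error distribution. Time in their model is time since enrolment, and the two subgroups they find already differ at entry, with mean cognitive scores of 11.6 and 24.9. Such groups could be different forms of the disease, or early and late stages of one form. A model that aligns patients at enrolment cannot decide.

Many methods estimate a latent disease time (Donohue et al., 2014), and some also estimate subtypes (Young et al., 2018; Kaisaridi et al., 2026). There is little theory for them. Chen, Krishnan and Sontag (2022) prove identifiability for noiseless polynomial trajectories with a known link, and leave the noisy case open. Jawad and Ravindra (2027) obtain thresholds for detecting two branches when the stages and the common trunk are known.

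A single curve with unknown shifts is the subject of the shape invariant model (Kneip and Engel, 1995). In its periodic version, Bigot and Gadat (2010) treat a known shift density, and Bontemps and Gadat (2014) obtain logarithmic rates at a fixed Gaussian noise level. The closest result is that of Bigot and Gendre (2013). They bound the squared $L_2$ risk of an align-and-average estimator by a multiple of $m^{-1}+(nm)^{-2r/(2r+1)}$, which is optimal when the second term dominates. In large cohorts the first term dominates.

In this article, we treat unknown subgroups, stages, curves and error law together, for increasing smooth curves of which each subject shows only a short piece. Under conditions (C1)–(C4) below, and for $n\ge m\to\infty$, we prove three results with matching lower bounds.

1. For well-separated subgroups, we find the minimax rate for the curves. In large cohorts it is $(m\log n)^{-r/2}+m^{-r}$, far below the alignment error $m^{-1/2}$ of one subject.
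2. We find the minimax separation for testing one curve against several, except in a narrow range of $n$ just above $m^{2r-1}$.
3. When $n$ exceeds a power of $m$, we count and estimate subgroups at the smallest possible order of separation.

The main tool is a signed weight that, in expectation, selects subjects by stage more finely than their stages can be estimated. It acts like a deconvolution kernel (Fan and Truong, 1993; Delaigle, Fan and Carroll, 2009), but it does not use the error law.

Several other ideas have earlier sources. Products of repeated measurements are used by Hausman et al. (1991) and Tian, Kong and Valiant (2017). The scales $(m\log n)^{-1/2}$ and $1/m$ occur for binomial mixtures in Vinayak et al. (2019). Our counting rule is related to moment determinants (Lindsay, 1989) and Christoffel functions (Lasserre and Pauwels, 2019). One lower bound adapts the oscillating manifolds of Genovese et al. (2012).

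Section 2 gives the model and Section 3 the estimators. Section 4 states the theorems, and Section 5 discusses their scope. The proofs are in the Supplementary Material.

## 2 Model

Subject $i$ has an unobserved subgroup $g_i\in\{1,\dots,K\}$ and an unobserved stage $\tau_i\in\mathbb R$ at entry. We observe visit times $t_{ij}\in[0,1]$ and scores

$$
Y_{ij}=\beta_i(t_{ij})+\varepsilon_{ij},\qquad \beta_i(t)=\alpha_{g_i}(\tau_i+t),\qquad i\le n,\ j\le m. \tag{2.1}
$$

Subjects are independent and identically distributed. Setting every $\tau_i=0$ gives the mean structure of Liu et al. (2021).

Fix an integer $r\ge2$ and constants $A\ge2$ and $L\ge1$. Let $\mathcal A$ be the class of $f\in C^r(\mathbb R)$ with

$$
f(0)=0,\qquad A^{-1}\le f'\le A,\qquad |f^{(j)}|\le A\quad(2\le j\le r).
$$

The first condition places the origin of disease time at a reference score. We want to recover $K$ and the curves on $[0,L]$. This interval may be many times longer than the follow-up.

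## 3 Estimation

Let $K_0$ be an upper bound for $K$. Define

$$
\nu=\frac{n}{m^{r-1/2}\log m},\qquad
h_{n,m}=\max\left\{\Big(\frac{\log m}{nm}\Big)^{\frac1{2r+1}},\ \frac1{\sqrt{m\log(e+\nu)}},\ \frac1m\right\},
$$

$$
\tilde h_{n,m}=\max\left\{h_{n,m},\ \Big(\frac{\log m}{nm^2}\Big)^{\frac1{4r+2}}\right\}.
$$

The tuning constants $C_*,C_0,\dots,C_5$ and $c_1$ are fixed in the proofs. Take $h_0=h_{n,m}$ for estimation and $h_0=\tilde h_{n,m}$ for testing, and put

$$
B=\lfloor 1/(4C_*h_0)\rfloor,\qquad h=\frac1{4B},\qquad d=2B+1,\qquad N=\frac1{mh^2}.
$$

We also use the constants

$$
G=2^{K_0}-1,\qquad Q=3+2rG,\qquad p=6rG+2,\qquad \kappa=3rG.
$$

For $f\in\mathcal A$, let $\bar f(x)=d^{-1}\sum_{|v|\le B}f(x+vh)$. The *segment* of $f$ with average score $y$ is

$$
F_f(y)=\big(f(\bar f^{-1}(y)+vh)\big)_{|v|\le B}\in\mathbb R^d .
$$

It does not depend on the origin of time. Write $F_k=F_{\alpha_k}$. We estimate the segments at the *levels* $s_j=j\delta$, $0\le j\le J$, where $\delta=1/(4A)$ and $J=\lceil AL/\delta\rceil$.

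Steps 2–5 are carried out at each level $s$. We omit the subject index, and a bar over a vector denotes the mean of its coordinates.

**Step 1: replicates.** Cut each cell $((a-1)h,ah]$, $1\le a\le4B$, into $2Q$ equal slots. For $q\le Q$, fit a polynomial of degree $r-1$ by least squares to the visits in slot $2q$. Let $Z_a^{(q)}$ be its value at $ah$.

**Step 2: rough alignment.** Put $D=\lceil C_1(1+\sqrt N)\rceil$ and

$$
\hat U_a=h^{-1}\Big(d^{-1}\sum_{|v|\le B}Z^{(1)}_{a+v}-s\Big),\qquad B<a\le3B .
$$

Draw a residue class modulo $D$ uniformly, independently for each subject. Let $\hat a$ minimize $|\hat U_a|$ in this class. Set $I=1\{|\hat U_{\hat a}|\le D\}$ and $\mathbf Z^{(q)}=(Z^{(q)}_{\hat a+v})_{|v|\le B}$.

**Step 3: weights.** If $N\le1/C_*$, let $\Pi$ be the identity. Otherwise, average $I\mathbf Z^{(2)}\mathbf Z^{(2)T}$ over the first half of the subjects, and let $\Pi$ project on the $K_0$ leading eigenvectors. From here on we use the second half, with averages denoted by $\mathbb E_n$.

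Let $b_p$ be the density of the mean of $p$ independent uniform variables on $[-1,1]$. Put $\psi(\omega)=b_p(\omega)(1+e^{\mathrm i\omega p\pi/2})$ and $\mu=\Pi\mathbf Z^{(2)}$. The weight is

$$
W=DI\,\mathrm{Re}\int_{-1}^1\psi(\omega)\,e^{\mathrm i\omega(\bar\mu-s)/h}\prod_{|v|\le B}\Big\{1+\mathrm i\omega\,\frac{\mathbf Z^{(3)}_v-\mu_v}{dh}\Big\}\,d\omega. \tag{3.1}
$$

Each observation enters the product linearly, so independent errors disappear from its expectation. What remains is close to a positive kernel of width $h$ in the subject's true average score.

**Step 4: residuals.** Divide the remaining replicates into $2G$ packs of $r$. In pack $l$, call the first vector $\mathbf Z_l$. Each of the other $r-1$ vectors gives a number $(\bar{\mathbf Z}^{(q)}-s)/h$. Let $V_{l,j}$ be the product of the first $j$ of these numbers, with $V_{l,0}=1$.

For an $\mathbb R^d$-valued polynomial $P(u)=\sum_{j<r}\theta_ju^j$, define

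$$
\rho_l(P,v)=\mathbf Z_{l,v}-\sum_{j<r}\theta_{j,v}V_{l,j},
$$

$$
\Lambda_l(P,v)=\rho_{2l-1}(P,v)\,\rho_{2l}(P,v)+C_2h^{2r}(1+V_{2l-1,r-1}V_{2l,r-1}).
$$

Let $\mathcal P$ be the set of such polynomials with $\|\theta_j\|_\infty\le C_0h^j$ for all $j$. Put $\|P\|=\max_v\max_{|u|\le1}|P_v(u)|$.

**Step 5: segments.** We construct a set $\hat{\mathcal S}_s\subset\mathbb R^d$.

(a) Suppose $n<m^\kappa$. Link two subjects with $I=1$ when their vectors $\mathbf Z^{(2)}$ are within $1/\log m$ in maximum norm. For each connected component, solve

$$
\mathbb E_n\big[1\{\text{component}\}\,WV_{1,j}\,\rho_2(P,v)\big]=0,\qquad 0\le j<r,\ |v|\le B, \tag{3.2}
$$

for the unrestricted coefficients of $P$. Put $P(0)$ in $\hat{\mathcal S}_s$.

(b) Suppose $n\ge m^\kappa$. A *list of rivals* to $P\in\mathcal P$ is a list $P'_1,\dots,P'_{K'}\in\mathcal P$, $1\le K'\le K_0$, whose distances $\Delta_k=\|P-P'_k\|$ satisfy $C_3h^r\le\Delta_1\le\dots\le\Delta_{K'}$. Let $v_k$ be a coordinate attaining $\Delta_k$, and put

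$$
\hat\Psi=\mathbb E_n\Big[W\prod_{k=1}^{K'}\ \prod_{l=2^{k-1}}^{2^k-1}\frac{\Lambda_l(P_k',v_k)}{\Delta_k^2}\Big]. \tag{3.3}
$$

Accept $P$ if $\hat\Psi\ge c_1$ for every list of rivals. Let $\hat{\mathcal S}_s$ consist of the values $P(0)$ of the accepted polynomials. The doubling numbers of factors allow some subgroups to be very close while others are far apart.

**Step 6: curves.** Choose a smallest collection $\hat\alpha_1,\dots,\hat\alpha_{\hat K}\in\mathcal A$ with the following property: at every level, each point of $\hat{\mathcal S}_s$ is within $C_4h^r$ of some $F_{\hat\alpha_l}(s)$ in maximum norm. If a step has no solution, return an arbitrary curve.

**The test.** Using Steps 1–4 only, reject $K=1$ when

$$
\max_s\max_v\inf_{P\in\mathcal P}\mathbb E_n[W\Lambda_1(P,v)]>C_5h^{2r}. \tag{3.4}
$$

## 4 Theoretical properties

Write $\|f\|_{[0,L]}=\sup_{0\le x\le L}|f(x)|$. The loss is

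$$
\mathcal L=\min_\pi\max_k\|\hat\alpha_{\pi(k)}-\alpha_k\|_{[0,L]},
$$

where $\pi$ ranges over permutations. We set $\mathcal L=\infty$ if $\hat K\ne K$. With $\operatorname{osc}=\sup-\inf$, define

$$
b^*=\max_{k,l}\|\alpha_k-\alpha_l\|_{[0,L]},\qquad
b=\min_{k\ne l}\ \min_{1\le j\le J}\ \operatorname*{osc}_{[s_{j-1},s_j]}(\alpha_k^{-1}-\alpha_l^{-1}),
$$

with $b=\infty$ if $K=1$. Thus $b^*$ measures whether the curves differ anywhere. The quantity $b$ measures whether every pair differs in passage time within every band of scores. A condition of the second kind is needed to join short pieces into whole curves.

### 4.1 Asymptotic properties

**Definition.** The absolute regularity coefficient of a sequence $(\varepsilon_j)$ at lag $x$ is the supremum over $k$ of the total variation distance between the joint law of $(\varepsilon_j)_{j\le k}$ and $(\varepsilon_j)_{j\ge k+x}$ and the product of their laws.

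**Regularity conditions:**

**(C1)** We have $n\ge m\to\infty$, and $t_{ij}\in((j-1)/m,\,j/m]$.

**(C2)** Conditionally on $\mathcal H_i=(g_i,\tau_i,t_{i1},\dots,t_{im})$, the errors satisfy $E\exp(x^T\boldsymbol\varepsilon_i)\le\exp(\sigma^2\|x\|_2^2/2)$ for all $x$. Their conditional absolute regularity coefficients are bounded by a nonincreasing function $\varrho$. For a fixed $\ell$, we have $nm\,\varrho(\ell m h_{n,m})\to0$.

**(C3)** We have $K\le K_0$ and $\alpha_1,\dots,\alpha_K\in\mathcal A$, where $K_0\ge2$ is fixed.

**(C4)** We have $P(g_i=k,\tau_i\in dx)=p_k(x)\,dx$, with $p_k\le1/p_0$ on $\mathbb R$ and $p_k\ge p_0$ on $[-2,A^2L+2]$. Here $p_0>0$ is a sufficiently small constant.

Condition (C1) asks for one visit in each scheduled window. Both the visit times and the error law may depend on the subgroup and the stage. The dependence requirement in (C2) holds for all $n$ when the errors have a bounded range of dependence. It holds for geometrically mixing errors, including Gaussian AR(1) errors with a fixed coefficient, when $m\ge(\log n)^3$. Condition (C4) requires no smoothness, and decreasing $p_0$ only enlarges the class.

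The estimators use the constants in these conditions. The upper bounds below are uniform over the stated classes. The lower bounds already hold for $t_{ij}=j/m$ and independent $N(0,\sigma^2)$ errors with known $\sigma>0$.

**Theorem 1.** *Suppose (C1)–(C4) hold and $b\ge b_0$ for a fixed $b_0>0$. There are constants $C,c>0$ with the following properties.*

*(i) The estimator of Section 3 satisfies $P(\hat K=K,\ \mathcal L\le Ch_{n,m}^r)\to1$.*

*(ii) Every estimator satisfies $\liminf\sup P(\mathcal L\ge ch_{n,m}^r)>0$, even when the supremum is restricted to $K=1$.*

The minimax rate therefore has three regimes.

| Cohort size | Minimax rate |
|---|---|
| $m\le n\le m^{r-1/2}\log m$ | $\{\log(nm)/(nm)\}^{r/(2r+1)}$ |
| $m^{r-1/2}\log m\le n\le e^m$ | $\{m\log(e+\nu)\}^{-r/2}$ |
| $n\ge e^m$ | $m^{-r}$ |

The first is the sup-norm rate of ordinary regression with $nm$ observations (Stone, 1982). It is attainable exactly when $\nu=O(1)$. For $m^r\le n\le e^m$, the rate depends on the design only through $m\log n$. In this range, extra subjects are a poor substitute for extra visits.

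The next theorem answers the question in the title.

**Theorem 2.** *Suppose (C1)–(C4) hold, and either $n\le m^{2r-1}$ or $n\ge m^{2r-1+\epsilon}$ for a fixed $\epsilon>0$. There are constants $C,c>0$ with the following properties.*

*(i) For testing $K=1$ against $b^*\ge C\tilde h_{n,m}^r$, both error probabilities of the test (3.4) tend to zero.*

*(ii) For testing $K=1$ against $b^*\ge c\tilde h_{n,m}^r$, the sum of the two maximal error probabilities of any test is at least $1-o(1)$.*

For $n\le m^{2r-1}$, our lower bound holds even if the stages are revealed, so unknown stages do not change the order of the threshold. For $n\ge m^{2r-1+\epsilon}$, the threshold has order $(m\log n)^{-r/2}+m^{-r}$. Between these ranges, discarding subjects and applying Lemma A.8 determine it up to a power of $\log m$.

**Theorem 3.** *Suppose (C1)–(C4) hold and $n\ge m^\kappa$, where $\kappa=3r(2^{K_0}-1)$. There are constants $C,c>0$ with the following properties.*

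*(i) Without any separation, $P(\hat K\le K)\to1$. If $b\ge Ch_{n,m}^r$, then $P(\hat K=K,\ \mathcal L\le Ch_{n,m}^r)\to1$.*

*(ii) There are models with $K=1$, and models with $K=2$ and $b\ge ch_{n,m}^r$, whose sample laws have total variation distance tending to zero.*

The separation in Theorem 3 is $o(m^{-1/2})$. With Gaussian errors and a common stage law, curves that are uniformly this close give asymptotically indistinguishable laws for one subject. Subgroups can therefore be counted and their curves estimated even when no subject can be classified better than by guessing.

## 5 Conclusions and discussions

Unknown onset leaves the pooled rate intact in moderate cohorts. In large cohorts it limits the resolution to $(m\log n)^{-r/2}+m^{-r}$. Under our conditions, knowing the error distribution would not improve these minimax rates.

The exact testing threshold just above $n=m^{2r-1}$ remains open, and we have not optimized $\kappa$. The assumptions exclude flat trajectories, long gaps between visits, and errors with a persistent random intercept. The procedures use $r$ and the other class constants. They are designed to establish rates, and we make no claim about their computational cost or finite-sample performance.

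## Supplementary Material

We take $C_*$ large and then $m$ large, so that in particular $h\le1/C_*$. In Lemmas A.1–A.6, the generic constants $C,c>0$ do not depend on $C_*$. We write "w.h.p." for probability tending to one uniformly over the class. There are boundedly many levels, so it suffices to treat one.

Put $\varsigma^2=1/(mh)$ and $\langle u\rangle=1+|u|$. Since $h\ge C_*h_{n,m}$,

$$
\varsigma^2\le\frac1{C_*},\qquad N\le\frac{\log(e+\nu)}{C_*^2},\qquad hD^2\le C(h+\varsigma^2)\le\frac C{C_*},\qquad D\le Ce^N. \tag{A.1}
$$

By the choice of $C_*$, each of the finitely many factors $e^{CN}$ below is at most $(e+\nu)^{\epsilon_1}\le(e+n)^{\epsilon_1}$, for any prescribed $\epsilon_1\in(0,1/8]$.

### A.1 Replicates, alignment and weights

**Lemma A.1.** *We have $Z_a^{(q)}=\beta(ah)+O(h^r)+\xi_a^{(q)}$. The $O(h^r)$ term is $\mathcal H$-measurable, and $\xi_a^{(q)}$ is conditionally centered and sub-Gaussian with variance proxy $C\varsigma^2$. After changing the law of the whole sample by $o(1)$ in total variation, the $\xi_a^{(q)}$ are independent given $\mathcal H$.*

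*Proof.* A slot contains between $mh/(2Q)-2$ and $mh/(2Q)+2$ visits. Put $k=\lfloor mh/(8Qr)\rfloor\ge1$. The slot contains $2k$ disjoint $r$-tuples of visits with index spacing $2k$, and hence time spacing at least $ch$.

For each tuple, Lagrange extrapolation to $ah$ has bounded coefficients. Averaging over the tuples gives weights that reproduce polynomials of degree below $r$ and have sum of squares at most $C\varsigma^2$. The least squares weights minimize this sum among reproducing weights. By Cauchy–Schwarz, their absolute sum is bounded. Taylor's formula and (C2) give the first claim.

A subject has at most $m$ used slots, separated by index gaps of at least $mh/(4Q)\ge\ell mh_{n,m}$. Decoupling them one at a time costs at most $nm\,\varrho(\ell mh_{n,m})$ for the whole sample. ∎

We work under the independent law from now on. Put

$$
U_a=\{\bar\alpha_g(\tau+ah)-s\}/h,\qquad U=U_{\hat a}.
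$$

Let $\mathcal F$ be generated by $\mathcal H$, the first replicate and the random residue class. For $q\ge2$, coordinatewise,

$$
\mathbf Z^{(q)}=F_g(s+hU)+O(h^r)+\boldsymbol\xi^{(q)}=F_g(s)+O(h\langle U\rangle)+\boldsymbol\xi^{(q)}. \tag{A.2}
$$

The $O$ terms are $\mathcal F$-measurable. Given $\mathcal F$, all noise coordinates in (A.2) are independent and centered.

**Lemma A.2.** *For $C_1$ large enough, the measure $P(I=1,g=k,U\in du)$ has a density that is at most $CD^{-1}e^{-cu^2/D^2}$ on $\mathbb R$ and at least $c/D$ on $[-1,1]$. Also, $P(I=1,g=k)\ge c$.*

*Proof.* Given $\mathcal H$, the error $\hat U_a-U_a$ has mean $O(h^{r-1})$ and variance proxy $CN\le CD^2/C_1^2$. Hence

$$
P(\hat a=a,I=1\mid\mathcal H)\le D^{-1}P(|\hat U_a|\le D\mid\mathcal H)\le CD^{-1}e^{-cU_a^2/D^2}.
$$

Suppose now that $|U_a|\le D/(8A)$. We have $|U_{a+jD}-U_a|\ge|j|D/A$. For large $C_1$, a union bound shows that, with probability at least $1/2$, every error at an index $a+jD$ is at most $\max(|j|,1)D/(4A)$ in absolute value. On this event $|\hat U_a|\le3D/(8A)$, while all other values in its residue class are at least $5D/(8A)$ in absolute value. Thus

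$$
P(\hat a=a,I=1\mid\mathcal H)\ge1/(2D).
$$

Since $|\bar\alpha_k^{-1}-\alpha_k^{-1}|\le1/4$ and $hD\to0$, the stages with $|U_a|\le D/(8A)$ lie in the interval of (C4). Change variables from $\tau$ to $U_a$, with Jacobian of order $h$, and sum over the $1/(2h)$ values of $a$. This gives the upper bound everywhere and the lower bound $c/D$ on $|u|\le D/(8A)$. Taking $C_1\ge8A$ proves the remaining claims. ∎

**Lemma A.3.** *W.h.p., $\max_k\|F_k(s)-\Pi F_k(s)\|_2^2+\varsigma^2\operatorname{rank}\Pi\le C/C_*$.*

*Proof.* If $N\le1/C_*$, use $d\varsigma^2\le N$. Otherwise (A.1) gives $\nu>1$. Then $n>m^{3/2}$ and $nh^2\ge n/\{m\log(e+n)\}\to\infty$.

Let $\hat\Sigma$ be the average in Step 3, and let $\Sigma=E\hat\Sigma$. By (A.2) and Lemma A.2,

$$
E\|\hat\Sigma-\Sigma\|_F^2\le Cd^2/n\to0.
$$

For every unit vector $x$, the same results give

$$
E\big[I\{x^T(\mathbf Z^{(2)}-F_g(s))\}^2\big]\le C(hD^2+\varsigma^2)\le C/C_*.
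$$

Taking $x$ orthogonal to all the $F_k(s)$ shows that eigenvalue number $K_0+1$ of $\Sigma$ is at most $C/C_*$. Therefore, w.h.p., $x^T\Sigma x\le C/C_*$ for all unit $x$ with $\Pi x=0$. For these $x$,

$$
P(I=1,g=k)\{x^TF_k(s)\}^2\le2x^T\Sigma x+C/C_*.
$$

Lemma A.2 finishes the proof. ∎

We henceforth condition on a projection satisfying Lemma A.3. Let $w=E(W\mid\mathcal F)$, with positive and negative parts $w_+$ and $w_-$.

**Lemma A.4.** *The following bounds hold.*

*(i) $E(|w|\langle U\rangle^{2rG})\le C$.*

*(ii) $E(w_-\langle U\rangle^{2rG})\le Ch^{2rG+1/2}$.*

*(iii) $E[w_+1\{g=k\}\phi(U)]\ge c\int_{-1}^1\phi$ for every measurable $\phi\ge0$.*

*(iv) $E(W^6\langle U\rangle^q)\le C_qe^{C_qN}$ for every fixed $q$.*

*Proof.* With $\operatorname{sinc}x=\sin(x)/x$,

$$
\mathcal K(u):=\int\psi(\omega)e^{\mathrm i\omega u}d\omega=\operatorname{sinc}^p(u/p)+\operatorname{sinc}^p(u/p+\pi/2).
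$$

Since $p$ is even, $\sin^p+\cos^p$ is bounded away from zero. Hence $\mathcal K(u)\asymp\langle u\rangle^{-p}$.

Put $y_v=\{E(\mathbf Z_v^{(3)}\mid\mathcal F)-\mu_v\}/(dh)$ and $\eta=\sum_vy_v^2$. Independence gives

$$
E(W\mid\mathcal F,\mu)=DI\,\mathrm{Re}\int\psi(\omega)e^{\mathrm i\omega U'}\Theta(\omega)\,d\omega,\qquad
\Theta(\omega)=\prod_v(1+\mathrm i\omega y_v)e^{-\mathrm i\omega y_v},
$$

where $U'=\{E(\bar{\mathbf Z}^{(3)}\mid\mathcal F)-s\}/h=U+O(h^{r-1})$.

For complex $z$ we have $|(1+z)e^{-z}|\le e^{|z|^2/2}$. So $\Theta$ is entire, $\Theta(0)=1$, and $|\Theta(\omega)|\le e^{\eta|\omega|^2/2}$. It follows that

$$
|\Theta(\omega)-1|\le8\sqrt\eta\,e^{2\eta}\qquad(|\omega|\le2).
$$

For $\eta\ge1/16$ this is immediate. For smaller $\eta$, apply the Schwarz lemma on the disc of radius $\eta^{-1/2}$.

Cauchy's estimates give the same bound, up to a constant, for the first $p$ derivatives on $[-1,1]$. The first $p$ distributional derivatives of $\psi$ are finite measures. Integrating by parts $p$ times therefore yields

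$$
|E(W\mid\mathcal F,\mu)-DI\,\mathcal K(U')|\le CDI\sqrt\eta\,e^{2\eta}\langle U\rangle^{-p}. \tag{A.3}
$$

By (A.2) and Lemma A.3,

$$
\eta\le C(hU^2+C_*^{-1}+\|\Pi\boldsymbol\xi^{(2)}\|_2^2).
$$

If $\mathbf g$ is an independent standard normal vector, then, given $\mathcal F$,

$$
Ee^{t\|\Pi\boldsymbol\xi^{(2)}\|_2^2}=Ee^{\sqrt{2t}\,\mathbf g^T\Pi\boldsymbol\xi^{(2)}}\le(1-Ct\varsigma^2)^{-\operatorname{rank}\Pi/2}.
$$

For fixed $t$ and large $C_*$, this is at most 2. Thus $E(\eta\mid\mathcal F)\le C(hU^2+C_*^{-1})$ and $E(e^{6\eta}\mid\mathcal F)\le Ce^{ChU^2}$. Applying Cauchy–Schwarz in (A.3), we obtain

$$
|w|\le CDI\,e^{ChU^2}\langle U\rangle^{-p},\qquad w\ge cDI\langle U\rangle^{-p}\quad\text{when }hU^2\le c.
$$

By (A.1), half of the Gaussian exponent in Lemma A.2 absorbs the factor $e^{ChU^2}$. This proves (i) and (iii). For (ii), integrate $\langle u\rangle^{2rG-p}=\langle u\rangle^{-4rG-2}$ over $|u|>\sqrt{c/h}$.

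Finally, given $(\mathcal F,\mu)$, factor $v$ of the product in (3.1) has sixth absolute moment at most $e^{6y_v^2}(1+C\varsigma^2)$. Since $d\varsigma^2\le N$,

$$
E(W^6\mid\mathcal F)\le CD^6Ie^{CN+ChU^2}.
$$

Lemma A.2 and $D\le Ce^N$ give (iv). ∎

### A.2 Residuals, averages and segments

The coordinates of $F_k$ have bounded derivatives of orders 1 to $r$. Let $P_k$ be the Taylor polynomial of degree $r-1$ of $u\mapsto F_k(s+hu)$ at zero. For large $C_0$ we have $P_k\in\mathcal P$, and

$$
\|F_k(s+hu)-P_k(u)\|_\infty\le Ch^r\langle u\rangle^r. \tag{A.4}
$$

This bound is unaffected by moving $P_k$ a distance $h^r$. The searches in Steps 5(b) and 6 may therefore be restricted to finite $h^r$-nets, which changes only constants and ensures measurability.

**Lemma A.5.** *(i) We have $E(V_{l,j}\mid\mathcal F)=U^j+O(h^{r-1}\langle U\rangle^{j})$. The conditional $L_6$ norm of $V_{l,j}$ is at most $Ce^{CN}\langle U\rangle^j$.*

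*(ii) The residual $\rho_l(P_g,v)$ has conditional mean $O(h^r\langle U\rangle^r)$ and conditional $L_6$ norm at most $Ce^{CN}(\varsigma+h^r)\langle U\rangle^r$.*

*(iii) Let $C_2$ be large, $P\in\mathcal P$, $R=P_{g,v}-P_v$, and $\lambda=E\{\Lambda_l(P,v)\mid\mathcal F\}$. Then*

$$
cR(U)^21\{|U|\le1\}\le\lambda\le C\Big\{\max_{|u|\le1}R(u)^2+h^{2r}\Big\}\langle U\rangle^{2r}.
$$

*Proof.* The factors of $V_{l,j}$ are conditionally independent, with means $U+O(h^{r-1})$ and variance proxies $CN$. This proves (i). Expanding the product also bounds the centered $L_6$ norm of $V_{l,j}$ by $C\sqrt Ne^{CN}\langle U\rangle^j$.

Put $x=F_{g,v}(s+hU)-P_v(U)$. Since $|\theta_{j,v}|\le C_0h$ for $j\ge1$,

$$
E\{\rho_l(P,v)\mid\mathcal F\}=x+x_l,\qquad |x_l|\le x_*:=Ch^r\langle U\rangle^{r-1}.
$$

Together with (A.4) and $h\sqrt N=m^{-1/2}\le\varsigma$, this proves (ii).

For (iii), note that

$$
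x^2/2-3x_*^2\le(x+x_{2l-1})(x+x_{2l})\le2x^2+2x_*^2.
$$

By (i), $1+E(V_{2l-1,r-1}V_{2l,r-1}\mid\mathcal F)\asymp\langle U\rangle^{2r-2}$. For large $C_2$, it follows that

$$
x^2/2+h^{2r}\le\lambda\le C(x^2+x_*^2).
$$

Now use (A.4) and $|R(U)|\le C\langle U\rangle^{r-1}\max_{|u|\le1}|R(u)|$. ∎

**Lemma A.6.** *If $X$ is a function of one subject and $EX^6\le1$, then*

$$
P\big(|\mathbb E_nX-EX|>C\sqrt{\log m/n}\big)=o(1/m).
$$

*Proof.* Truncate at $n^{2/5}$. This changes the sample with probability at most $n^{-7/5}$ and the mean by at most $n^{-2}$. Since $m\le n$, Bernstein's inequality bounds the remaining probability by $2m^{-2}$. ∎

**Lemma A.7.** *(i) If $f_1,f_2\in\mathcal A$ and $\|F_{f_1}(s)-F_{f_2}(s)\|_\infty\le x$, then*

$$
\operatorname*{osc}_{[s-\delta,s+\delta]}(f_1^{-1}-f_2^{-1})\le C(x+h^r).
$$

*If the hypothesis holds at every level, then $\|f_1-f_2\|_{[0,L]}\le C(x+h^r)$.*

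*(ii) Suppose that, at every level, $\hat{\mathcal S}_s$ is within Hausdorff distance $C_4h^r$ of $\{F_k(s):k\le K\}$ in maximum norm. Then $\hat K\le K$. If also $b\ge Ch^r$ for a large enough $C$, then $\hat K=K$ and $\mathcal L\le Ch^r$.*

*Proof.* (i) Put $x_j=\bar f_j^{-1}(s)$. The function $t\mapsto f_1(x_1+t)-f_2(x_2+t)$ is bounded by $x$ on the grid $\{vh:|v|\le B\}$ and has a bounded $r$th derivative. Local Lagrange interpolation bounds it by $C(x+h^r)$ on $[-1/4,1/4]$.

Since $f_1'\ge1/A$, the values $f_1(x_1+t)$ on this interval cover $[s-\delta,s+\delta]$. For $y$ in that band, take $t=f_1^{-1}(y)-x_1$. This gives

$$
f_2^{-1}(y)-f_1^{-1}(y)=x_2-x_1+O(x+h^r),
$$

which is the first claim. Both inverses vanish at zero, so summing over the bands bounds their difference on $[0,AL]$. The second claim follows from $f_2'\le A$.

(ii) The true curves are feasible in Step 6, so $\hat K\le K$. At level $s_j$, each $F_k(s_j)$ is within $2C_4h^r$ of the segment of some fitted curve, with index $\pi_j(k)$.

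Suppose $\pi_j(k)=\pi_{j'}(l)$ and $|j-j'|\le1$. By (i), $\alpha_k^{-1}-\alpha_l^{-1}$ has oscillation $O(h^r)$ on one of the bands defining $b$. Hence $k=l$. Each $\pi_j$ is therefore injective, so $\hat K=K$, and consecutive bijections $\pi_j$ agree. Apply (i) once more. ∎

### A.3 Indistinguishable models

For all lower bounds, take $t_j=j/m$ and independent $N(0,\sigma^2)$ errors. Unless stated otherwise, $\tau\sim N(0,1)$.

Put $T=\tau+\bar\varepsilon$ and $\boldsymbol\varepsilon^\perp=\boldsymbol\varepsilon-\bar\varepsilon\mathbf 1$. The vector $\boldsymbol\varepsilon^\perp$ is independent of $(\tau,T)$, and

$$
\tau\mid T\sim N(\mu_T,\sigma_m^2),\qquad \mu_T=\frac{mT}{m+\sigma^2},\qquad\sigma_m^2=\frac{\sigma^2}{m+\sigma^2}. \tag{A.5}
$$

**Lemma A.8.** *Let $\lambda=\max\{\sigma_m/\sqrt{\log n},\,1/m\}$ and*

$$
f_\pm(x)=x\pm\tfrac12(\lambda/2\pi)^r\sin(2\pi x/\lambda).
$$

*There are admissible one-subgroup laws $\mathsf P_\pm$ with curves $f_\pm$ such that $n\,\mathrm{TV}(\mathsf P_+,\mathsf P_-)\to0$. Their equal mixture is an admissible two-subgroup law with $\min(b,b^*)\ge c\lambda^r$.*

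*Proof.* Both curves lie in $\mathcal A$, and $b^*=(\lambda/2\pi)^r$. The function $f_+^{-1}-f_-^{-1}$ has period $\lambda$ and vanishes at zero. Its absolute value at $f_+(\lambda/4)$ is at least $c\lambda^r$. Since $\lambda\le\delta$ eventually, $b\ge c\lambda^r$.

Suppose first that $\lambda=\sigma_m/\sqrt{\log n}$. Let $\Phi_+=\tau/\lambda$ and $\Phi_-=\Phi_++1/2$, both modulo one. Under $f_\pm$,

$$
Y_j=T+t_j+\tfrac12(\lambda/2\pi)^r\sin\{2\pi(\Phi_\pm+t_j/\lambda)\}+\varepsilon_j^\perp .
$$

By (A.5) and the Fourier series of the wrapped normal density, the conditional law of either phase given $T$ is within total variation distance

$$
\sum_{j\ge1}e^{-2\pi^2j^2\sigma_m^2/\lambda^2}=O(n^{-2\pi^2})
$$

of the uniform law. This proves the claim in the first case.

If $\lambda=1/m$, then $f_\pm(\tau+t_j)=f_\pm(\tau)+t_j$. Choose the stage laws so that $f_\pm(\tau)\sim N(0,1)$. Then $\mathsf P_+=\mathsf P_-$. In both cases (C4) holds for small $p_0$. ∎

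If $\nu\ge m^{1/4}$, then $\log(e+\nu)\asymp\log n$. The period in Lemma A.8 then satisfies $\lambda\asymp h_{n,m}$.

### A.4 Proof of the Theorems

*Proof of Theorem 1.* (i) For $n\ge m^\kappa$, the claim follows from Theorem 3(i), which is proved independently below. Suppose $n<m^\kappa$.

By (A.2), Lemma A.2 and a union bound, w.h.p. every subject with $I=1$ satisfies

$$
\|\mathbf Z^{(2)}-F_g(s)\|_\infty\le C(hD+\varsigma)\sqrt{\log m}=o(1/\log m).
$$

By Lemma A.7(i), segments of different subgroups are at least $cb_0$ apart. Each subgroup has a subject with $I=1$, w.h.p. Hence the components in Step 5(a) are the true subgroups, and we may replace their indicators by $1\{g=k\}$.

The coefficient matrix of (3.2) is $\hat\Gamma_{jl}=\mathbb E_n[1\{g=k\}WV_{1,j}V_{2,l}]$. By Lemmas A.4 and A.5,

$$
E\hat\Gamma_{jl}=E[w_+1\{g=k\}U^{j+l}]+o(1),\qquad \operatorname{Var}\hat\Gamma_{jl}\le Ce^{CN}/n\to0.
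$$

Lemma A.4(iii), applied to squares of polynomials, shows that $\hat\Gamma$ has a bounded inverse w.h.p.

Subtract the equations evaluated at $P_k$. The error in the estimated segment is then bounded by a constant times

$$
\max_{j,v}\big|\mathbb E_n[1\{g=k\}WV_{1,j}\,\rho_2(P_k,v)]\big|.
$$

Each summand has mean $O(h^r)$ and $L_6$ norm at most $Ce^{CN}(\varsigma+h^r)$. Since $d\le m$, Lemma A.6 bounds the maximum w.h.p. by

$$
Ch^r+Ch^r\Big(\frac{e^{CN}\log m}{nmh^{2r+1}}\Big)^{1/2}.
$$

If $\nu\le1$, the ratio in parentheses is bounded by the first term in the definition of $h_{n,m}$. If $\nu>1$, the second term in that definition bounds the ratio by

$$
(e+\nu)^{1/8}\,\nu^{-1}\{\log(e+\nu)\}^{r+1/2}\le C.
$$

Choose $C_4$ large and apply Lemma A.7(ii).

(ii) If $\nu\ge m^{1/4}$, use the two laws of Lemma A.8. For smaller $\nu$ we use localized perturbations.

Let $\chi$ be smooth and supported in $(0,1)$, with $0\le\chi\le\max\chi=1$. For $0<\lambda\le1$ and an integer $M\ge0$, put

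$$
\phi(x)=c_0\lambda^r\binom{2M}{M}^{-1}\sum_{j=0}^{2M}(-1)^j\binom{2M}{j}\chi(x/\lambda-j). \tag{A.6}
$$

This function has maximum modulus $c_0\lambda^r$ and support in $(0,\lambda')$, where $\lambda'=(2M+1)\lambda$. Let $f_0(x)=x$ and

$$
f_z(x)=x+\phi\{x-(z-1)\lambda'\},\qquad1\le z\le H=\lfloor L/\lambda'\rfloor.
$$

For small $c_0$, these curves lie in $\mathcal A$ and are pairwise $c_0\lambda^r$ apart. Let $\mathsf P_z$ be their one-subject laws, and put $\boldsymbol\phi_\tau=((f_z-f_0)(\tau+t_j))_j$. In all cases below $m\lambda'\ge1$, so

$$
\|\boldsymbol\phi_\tau\|_2^2/\sigma^2\le\vartheta:=Cc_0^2m\lambda^{2r}\lambda'.
$$

We use Theorem 2.5 of Tsybakov (2009) in the following form. If $H\ge2$ and $n\,\mathrm{KL}(\mathsf P_z,\mathsf P_0)\le(\log H)/10$ for all $z$, then every estimator errs by at least $c_0\lambda^r/2$, under one of these laws, with probability bounded below by a positive absolute constant.

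*Case $\nu\le1$.* Take $M=0$ and $\lambda=h_{n,m}$. Revealing the stages gives $n\,\mathrm{KL}\le n\vartheta/2\le Cc_0^2\log m$. Also $\log H\ge c\log m$. A small $c_0$ suffices.

*Case $1<\nu<m^{1/4}$.* Take $M=\lceil\log(e+\nu)\rceil$ and $\lambda=\sigma_m/\sqrt{2M}\asymp h_{n,m}$. Let $\varphi_m$ be the $N(0,\sigma_m^2)$ density. The sum in (A.6) is a finite difference of order $2M$, and

$$
\sup_\omega|\lambda\omega|^{2M}e^{-\sigma_m^2\omega^2/2}=e^{-M}.
$$

By Plancherel's theorem, $\|\phi*\varphi_m\|_2^2\le c_0^2\lambda^{2r+1}e^{-2M}$.

Under $\mathsf P_0$, observing $\mathbf Y$ is equivalent to observing $(T,\boldsymbol\varepsilon^\perp)$. The likelihood ratio is $E_0(\mathcal E\mid\mathbf Y)$, where

$$
\mathcal E=\exp\Big(\frac{\boldsymbol\phi_\tau^T\boldsymbol\varepsilon}{\sigma^2}-\frac{\|\boldsymbol\phi_\tau\|_2^2}{2\sigma^2}\Big)
=1+\frac{\boldsymbol\phi_\tau^T\boldsymbol\varepsilon^\perp}{\sigma^2}+\frac{\bar\varepsilon\,\boldsymbol\phi_\tau^T\mathbf 1}{\sigma^2}+\mathcal R.
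$$

We bound the last three terms in turn.

- Conditioning the first on $\mathbf Y$ replaces $\phi$ by $\phi*\varphi_m$ and $\tau$ by $\mu_T$. Since $\mu_T$ has a bounded density, the result has second moment at most $Cm\|\phi*\varphi_m\|_2^2$.
- The vector $\boldsymbol\phi_\tau$ has at most $2m\lambda'$ nonzero entries. So the second has second moment at most $C\lambda'\vartheta$.
- The remainder satisfies $E_0\mathcal R^2\le e^\vartheta-1-\vartheta\le\vartheta^2$.

Here $\vartheta\le Cm^{1/2-r}$, $n\vartheta\le C\nu\log m$ and $\lambda'\le C\sqrt{\log m/m}$. Since the Kullback–Leibler divergence is at most the chi-squared divergence,

$$
n\,\mathrm{KL}(\mathsf P_z,\mathsf P_0)\le Cc_0^2\nu e^{-2M}\log m+Cn\vartheta(\lambda'+\vartheta)\le Cc_0^2\log m+o(1).
$$

Again $\log H\ge c\log m$, and a small $c_0$ completes the proof. ∎

*Proof of Theorem 2.* (i) In both ranges of $n$,

$$
e^{CN}\sqrt{\log m/n}\to0,\qquad e^{CN}\varsigma^2\sqrt{\log m/n}\le Ch^{2r}. \tag{A.7}
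$$

The first statement follows from (A.1). If $n\le m^{2r-1}$, then $N\le1$, and the second follows from the definition of $\tilde h_{n,m}$. If $n\ge m^{2r-1+\epsilon}$, the squared ratio of its left side to $h^{2r}$ is at most $Cn^{\epsilon_1-1}m^{2r-1}(\log n)^{2r+2}$. This tends to zero for small $\epsilon_1$.

Suppose $K=1$. The variable $W\Lambda_1(P_1,v)$ has mean $O(h^{2r})$ and $L_6$ norm at most $Ce^{CN}(\varsigma^2+h^{2r})$. By Lemma A.6 and (A.7), the statistic in (3.4) is w.h.p. at most $C_5h^{2r}$ for a suitable $C_5$.

Now suppose that $b^*/h^r$ exceeds a large constant. By Lemma A.7(i), there are a level and a coordinate $v$ at which two true segments differ by at least $2C'h^r$, where $C'\ge1$ is as large as we wish. For every $P\in\mathcal P$,

$$
\Delta(P):=\max_k\max_{|u|\le1}|P_{k,v}(u)-P_v(u)|\ge C'h^r.
$$

Lemmas A.4(ii), A.4(iii) and A.5(iii) give $E[W\Lambda_1(P,v)]\ge c\Delta(P)^2$.

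On $\{g=k\}$ we can write

$$
\rho_l(P,v)=\rho_l(P_k,v)+\sum_{j<r}x_{kj}V_{l,j},\qquad|x_{kj}|\le C\Delta(P).
$$

Thus $\mathbb E_n[W\Lambda_1(P,v)]$ is a quadratic polynomial in boundedly many variables $x_{kj}$. Apply Chebyshev's inequality to its coefficients. Uniformly in $P$, its deviation from its mean is

$$
O_p(e^{CN}n^{-1/2})\{\varsigma+h^r+\Delta(P)\}^2=o_p(1)\,\Delta(P)^2,
$$

by (A.7). For large $C'$, the test rejects w.h.p.

(ii) If $n\ge m^{2r-1+\epsilon}$, then $\tilde h_{n,m}\asymp h_{n,m}$ and $\nu\ge m^{1/4}$. Compare $\mathsf P_+$ with $(\mathsf P_++\mathsf P_-)/2$ in Lemma A.8.

If $n\le m^{2r-1}$, use (A.6) with $M=0$ and

$$
\lambda=\tilde h_{n,m}=\{\log m/(nm^2)\}^{1/(4r+2)}.
$$

The null curve is $f_0$. Alternative $z$ has two equally likely curves $f_0\pm(f_z-f_0)$, so $b^*=2c_0\lambda^r$. Reveal the stages. The one-subject likelihood ratio is then

$$
\exp\{-\|\boldsymbol\phi_\tau\|_2^2/(2\sigma^2)\}\cosh(\boldsymbol\phi_\tau^T\boldsymbol\varepsilon/\sigma^2).
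$$

For different $z$ the supports are disjoint, so the product of two such ratios has null mean one. The square of one ratio has null mean at most $\cosh\vartheta\le e^{\vartheta^2/2}$.

The uniform mixture of the $H$ sample laws therefore has chi-squared divergence from the null at most $e^{n\vartheta^2/2}/H$. Since $n\vartheta^2\le Cc_0^4\log m$ and $H\ge m^c$, this tends to zero for small $c_0$. ∎

*Proof of Theorem 3.* (i) Let $\Psi=E\hat\Psi$ in (3.3). We first show that $\hat\Psi-\Psi=o_p(1)$, uniformly over $P$ and its lists of rivals.

Expanding (3.3) gives boundedly many terms, with coefficients at most $Ch^{-2rG}$. Each term is the average of $W$ times a product containing at most one variable from each pack. At most $Cd^{K_0}$ different averages occur, and each has variance at most $Ce^{CN}/n$. Hence

$$
E\sup|\hat\Psi-\Psi|^2\le Ch^{-4rG-K_0}e^{CN}/n.
$$

We have $h^{-2}\le m\log(e+n)$ and $2rG+K_0/2\le3\kappa/4$. The bound is therefore at most $Cn^{-1/8}(\log n)^\kappa$, which tends to zero.

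*True polynomials are accepted.* Let $P=P_j$, and take any list of rivals. The polynomials $R_k=(P_{j,v_k}-P'_{k,v_k})/\Delta_k$ have maximum modulus one on $[-1,1]$.

Given $\mathcal F$, the weight and the factors $\Lambda_l$ are independent. By Lemma A.5(iii), each normalized factor has conditional mean between zero and $Ch^{-2r}\langle U\rangle^{2r}$. Lemmas A.4 and A.5(iii) give

$$
\Psi\ge c\int_{-1}^1\prod_kR_k(u)^{2^k}du-Ch^{1/2}.
$$

The integral is positive and continuous on the compact set of such tuples of polynomials. Thus $\Psi\ge2c_1$ for some $c_1>0$ that does not depend on $C_3\ge1$.

*Distant polynomials are rejected.* Suppose $\|P-P_k\|\ge C_3h^r$ for every $k$. Use the true polynomials as rivals, labelled in order of distance from $P$.

Consider a subject in subgroup $j$, and recall that $\|P_j-P_k\|\le\Delta_j+\Delta_k$. By Lemma A.5(iii), a normalized factor belonging to rival $k$ has conditional mean at most $C\langle U\rangle^{2r}$ times

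$$
\begin{cases}(\Delta_j/h^r)^2,&k<j,\\ (h^r/\Delta_j)^2,&k=j,\\ 1,&k>j.\end{cases}
$$

There are $2^{j-1}-1$ factors of the first kind and $2^{j-1}$ of the second. The whole product is therefore at most $CC_3^{-2}\langle U\rangle^{2rG}$. By Lemma A.4(i), $\Psi\le c_1/2$ for large $C_3$.

W.h.p., then, $\hat{\mathcal S}_s$ contains every $F_k(s)$, and each of its points is within $C_3h^r$ of one of them. Take $C_4\ge C_3$ and apply Lemma A.7(ii).

(ii) Here $\nu\ge m^{1/4}$. Take $\mathsf P_+$ and $(\mathsf P_++\mathsf P_-)/2$ from Lemma A.8. ∎
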